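# The Random Prize Collecting Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

We study the prize collecting traveling salesman problem on $n$ cities, directed or undirected, with independent exponential travel costs of mean $n$ and bounded i.i.d. prizes and penalties. The quota is a fixed fraction, strictly between 0 and 1, of the expected total prize. We prove that the optimum divided by $n$ converges in probability to a value given by the unique solution of a cavity equation, and that an elementary linear relaxation has the same limit. This includes Aldous's prediction for the cheapest path through a given fraction of the cities. When the penalties are below an explicit threshold, we also determine the singularity of the limit at small quotas. In particular, for small fixed $\eta>0$, the longest path of mean cost at most $1/e+\eta$ visits a limiting fraction $\Theta(\eta^{-3/2}e^{-\pi/\sqrt{2e\eta}})$ of the cities.

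## 1. INTRODUCTION

In the model of Balas [5], city $v$ carries a prize $w_v$ and a penalty $p_v$. A *tour* is a single cycle through some of the cities. It must collect a quota of prizes, and it is charged for its edges and for the cities it omits. We ask what such a tour costs on a large random instance, and how much of the tour polytope is needed to find out.

Let the costs $c_e$ of the complete graph, directed or undirected, be independent exponential variables of mean $n$. We use the word edge in both models. Independently, let the pairs $(w_v,p_v)$ be i.i.d. copies of a bounded nonnegative pair $(w,p)$ with $Ew>0$. For $0<q<Ew$, the problem is

$$\min \sum_e c_ex_e+\sum_v p_v(1-y_v) \tag{1.1}$$

subject to

$$\sum_v w_vy_v\ge qn,\qquad y_v=\tfrac12\sum_{e\ni v}x_e, \tag{1.2}$$

$$x \text{ is the incidence vector of a tour.} \tag{1.3}$$

A *pattern* at $v$ is either the empty set or a pair of edges at $v$, one entering and one leaving in the directed model. Let $P_v$ be the convex hull of the incidence vectors of the patterns. The *relaxation* replaces (1.3) by

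$$(x_e)_{e\ni v}\in P_v\quad\text{for all } v. \tag{1.4}$$

In the directed model this is Balas's assignment polytope with loops, cut by his knapsack inequality. In the undirected model (1.4) says that $0\le x_e\le y_v\le 1$ for $e\ni v$.

Attach a multiplier $\lambda\ge0$ to the quota, and call $\rho_v=p_v+\lambda w_v$ the *reward* of $v$. The *profit* of a tour or path is its total reward minus its travel cost. We call $\lambda$ *supercritical* if $\rho=p+\lambda w$ satisfies

$$Ee^{\theta\rho}>\theta\quad\text{for all }\theta>0, \tag{1.5}$$

and *subcritical* otherwise. For unit prizes and zero penalties, (1.5) means $\lambda>1/e$.

Let $Y$ be a real random variable for which $G(y)=E(Y-y)^+$ is finite. An *offer process* is a Poisson process on the line whose mean number of points above $y$ is $G(y)$. In the undirected model, let $A\ge A'$ be its two largest points. In the directed model, let $A,A'$ be the largest points of two independent offer processes. In both cases they are independent of $(w,p)$. The *cavity equation* is

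$$Y\overset{d}{=}\min\{\rho+A,\,-A'\}. \tag{1.6}$$

We show that it has exactly one solution for each supercritical $\lambda$. Let $Y'$ be an independent copy of that solution. With $\kappa=1$ in the directed model and $\kappa=1/2$ in the undirected model, put

$$\begin{aligned}Q(\lambda)&=E[w;\ \rho+A+A'>0],\\ Z(\lambda)&=\tfrac\kappa2E[((Y+Y')^+)^2]+E[p;\ \rho+A+A'\le0],\\ \Phi(\lambda)&=\lambda Q(\lambda)+Ep-Z(\lambda).\end{aligned} \tag{1.7}$$

For subcritical $\lambda$, put $Q=\Phi=0$ and $Z=Ep$.

Our first result (Theorem 6.1) is that the optimum and its relaxation, divided by $n$, both converge to $V(q)=Z(\lambda)$, where $\lambda$ is the least multiplier with $Q(\lambda)\ge q$. On these instances, therefore, all further facets of the tour polytope together improve the bound by only $o(n)$.

Our second result (Theorem 6.2) concerns small quotas when $\lambda=0$ is subcritical. For unit prizes and zero penalties it reads

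$$\frac{V(q)}q=\frac1e+\frac{\pi^2}{2e\,(L+3\log L+O(1))^2},\qquad L=\log(1/q),\quad q\to0. \tag{1.8}$$

For tours through all cities, the limit is due to Karp [12] and Aldous [3] in the directed model, and to Wästlund [15] in the undirected model. For undirected paths through a fraction of the cities, Aldous [2, 4] identified the threshold $1/e$ and predicted the whole cost curve by the cavity method. Equation (1.6) is a scalar form of his recursion. He also predicted from numerical evidence that mean cost $1/e+\eta$ allows a fraction of order $\eta^3$. Ding and Goswami [9] refuted this exponent by placing the fraction between $e^{-C/\sqrt\eta}$ and $e^{-c/\sqrt\eta}$, for unspecified constants $c,C$. Corollary 6.3 shows that the fraction converges, and determines both the constant in the exponent and the polynomial prefactor. The constant $\pi^2/2e$ also occurs for the minimum mean cycle [10].

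If the quota and the single-cycle condition are dropped, the directed model becomes a planted matching problem, with the loops as the planted edges. Moharrami, Moore and Xu [13] found its limit for exponential planted weights. Semerjian, Sicuro and Zdeborová [14] predicted a singularity of the form obtained in Section 3, and Ding, Wu, Xu and Yang [11] established an infinite-order transition, up to constants in the exponent. The form of (1.8) is familiar from the theory of fronts [7, 8].

Our use of an infinite tree and of conditional expectations follows Aldous [1, 3]. The use of complex characteristic roots goes back to Brunet and Derrida [7], and was made rigorous for killed branching random walks by Bérard and Gouéré [6].

Section 2 solves the cavity equation, and Section 3 examines its solution near the threshold. Section 4 turns the solution into a dual bound for the relaxation. Section 5 constructs tours that meet this bound. Section 6 restores the quota. Throughout, "whp" means with probability tending to one as $n\to\infty$.

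## 2. THE CAVITY EQUATION

Fix a supercritical $\lambda$. Choose $B$ and $0<\tau\le B$ such that $\rho\le B$ and $P(\rho\ge\tau)\ge\tau$. Counting offers above $y-\rho$ and above $-y$ turns (1.6) into

$$-G'(y)=P(Y>y)=E\,\Psi\big(G(y-\rho),G(-y)\big). \tag{2.1}$$

In the directed model, $\Psi(a,b)=e^{-b}(1-e^{-a})$. In the undirected model,

$$\Psi(a,b)=\begin{cases}ae^{-b}&\text{if }a\le b,\\ (1+b)e^{-b}-e^{-a}&\text{if }a\ge b.\end{cases}$$

In both models $\Psi$ is continuous and increasing in $a$, and

$$ae^{-a-b}\le\Psi(a,b)\le\min\{1,\ ae^{-b},\ (1+b)e^{-b}\}. \tag{2.2}$$

For $K>0$, a *$K$-solution* is a variable $Y$ with values in $[-K,K]$ for which the second equality of (2.1) holds on $[-K,K)$. We regard a solution of (1.6) as an $\infty$-solution.

**Lemma 2.1.** Every $K$-solution has the following properties.

(a) $G>0$ on $(-\infty,K)$, and $G(0)\le2$.

(b) If $M\ge0$, $M+2B<K$ and $G(-M)\le b_0$, then for $|y|\le M$,

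$$G(y-B)\le CG(y),\qquad G(y)/C\le -G'(y)\le CG(y),$$

where $C$ depends only on $b_0,B,\tau$.

(c) If $K=\infty$, then $G(y)$ decays faster than every exponential as $y\to\infty$. The variable $Y$ and the two largest points of an offer process have exponentially decaying tails on both sides.

*Proof.* (a) If $y_0=\operatorname{ess\,sup}Y<K$, then (2.1) gives $P(Y>y_0)>0$, which is impossible. So $G>0$ below $K$.

Put $g=G(0)$ and $t=P(Y>0)$. Then $t\ge\Psi(g,g)$, and convexity gives $G(-y)\ge g+ty$ for $y\ge0$. Hence

$$g=\int_0^\infty P(Y>y)\,dy\le\frac1{\Psi(g,g)}\int_g^\infty\Psi(\infty,b)\,db.$$

The right side is $1/(1-e^{-g})$ in the directed model and $(2+g)/g$ in the undirected model. In either case $g\le2$.

(b) The function $G$ is nonincreasing and 1-Lipschitz. For $|y|\le M+2B$, both arguments of $\Psi$ in (2.1) are therefore at most $b_0+3B$. By (2.2), there is a constant $c>0$ such that

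$$-G'(y)\ge c\,EG(y-\rho)\ge c\tau G(y-\tau).$$

Integrating over $[z,z+\tau/2]$ gives $G(z)\ge\frac12c\tau^2G(z-\tau/2)$ for $-M-B\le z\le M$. Iteration proves the first inequality. The others follow from $cG(y)\le-G'(y)\le G(y-B)$.

(c) For large $y$ we have $G(-y)\ge y/2$, and so $-G'(y)\le e^{-y/2}G(y-B)$. By induction, $G(y)=O(e^{-jy/2})$ for every $j$. These bounds on $G(y)$ and $G(-y)$ give the tails of the largest offers. Equation (1.6) then gives the tails of $Y$. ■

**Theorem 2.2.** For supercritical $\lambda$, equation (1.6) has exactly one solution in distribution. The function $Q$ is positive and continuous on the supercritical range.

*Proof.* We begin with existence. Truncating the right side of (1.6) at $\pm K$ defines a weakly continuous map from the probability measures on $[-K,K]$ to themselves. Schauder's theorem gives a $K$-solution. We bound its value $G(0)$ from below, uniformly for large $K$.

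The ratio $Ee^{\theta\rho}/\theta$ tends to infinity at both ends of $(0,\infty)$, so its minimum $\sigma$ exceeds 1. Let $C_0$ be the constant of Lemma 2.1(b) for $M=0$ and $b_0=2$. Choose $\varepsilon>0$ and an integer $j\ge1$ with

$$\sigma e^{-\varepsilon}>1,\qquad e^{-\varepsilon}(\sigma e^{-\varepsilon})^j>C_0,$$

and put $M=jB$.

Suppose $G(-M-B)\le\varepsilon/2$. By (2.2), $-G'(y)\ge e^{-\varepsilon}EG(y-\rho)$ on $[-M,M]$. In particular, $-G'/G\ge e^{-\varepsilon}$ there. If $-G'/G\ge\theta$ on a subinterval $[u,M]$, then on $[u+B,M]$ we get

$$-G'/G\ge e^{-\varepsilon}Ee^{\theta\rho}\ge\sigma e^{-\varepsilon}\theta.$$

After $j$ steps, $-G'(0)/G(0)>C_0$, a contradiction.

Thus $G(-M-B)>\varepsilon/2$. Repeated use of Lemma 2.1(b), with $b_0=M+2$, bounds both $G(0)$ and $P(Y>0)$ below by a constant $c>0$. For $y\ge0$ it follows that $G(-y)\ge cy$, and hence

$$P(Y>y)\le(1+cy)e^{-cy},\qquad P(Y>-y)\ge\Psi(cy,G(y)). \tag{2.3}$$

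The $K$-solutions are therefore tight, with uniformly integrable positive parts. A weak limit as $K\to\infty$ solves (2.1).

For uniqueness, let $Y,\tilde Y$ be solutions, with means $m,\tilde m$. Their functions $G,\tilde G$ are decreasing bijections from $\mathbb R$ to $(0,\infty)$. Put

$$\phi(u)=|G^{-1}(u)-\tilde G^{-1}(u)|.$$

The difference $G(-y)-y-m$ is nonnegative and tends to zero as $y\to\infty$, and likewise for $\tilde G$. So $\phi(u)\to|m-\tilde m|$ as $u\to\infty$. We claim that

$$\limsup_{u\to0}\phi(u)\le|m-\tilde m|. \tag{2.4}$$

Take $s>|m-\tilde m|$, and set

$$H(y)=\tilde G(y-s),\qquad \mathcal Kf(y)=\int_y^\infty e^{-z-m}Ef(z-\rho)\,dz.$$

By (2.2), there are $\gamma>1$ and $y_0$ such that $G\le\mathcal KG$ and $H\ge\gamma\mathcal KH$ on $[y_0,\infty)$. We may assume that $e^{-y_0-m}\le1/2$. Choose $C$ with $G\le CH$ on $[y_0-B,y_0]$.

On $[y_0,\infty)$ we have $G-CH\le\mathcal K(G-CH)$. The supremum of $(G-CH)^+$ over $[y_0-B,\infty)$ is thus at most half of itself, and so it is zero. Applying $\mathcal K$ repeatedly now gives $G\le C\gamma^{-k}H$ on $[y_0+(k-1)B,\infty)$. Hence $G(y)\le\tilde G(y-s)$ for large $y$. Exchanging the two solutions proves (2.4).

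It follows that $t=\sup\phi$ is finite. Suppose $t>0$. Construct the offers for both solutions by applying $G^{-1}$ and $\tilde G^{-1}$ to the same rate-one Poisson processes on $(0,\infty)$. With a common $\rho$, equation (1.6) then couples the solutions so that $|Y-\tilde Y|\le t$.

If $|m-\tilde m|=t$, we may assume that $\tilde Y=Y+t$ almost surely. All offers are then shifted by $t$, so

$$\min\{\rho+A+t,\,-A'-t\}=\min\{\rho+A,\,-A'\}+t.$$

This fails on the event $\rho+A+A'>0$, which has positive probability.

If $|m-\tilde m|<t$, the supremum of $\phi$ is attained. We may assume that $\tilde G(y)=G(y-t)$ for some $y$. Since $\tilde Y\le Y+t$, this forces $\tilde Y=Y+t$ on $\{Y+t>y\}$. Then $\tilde G(z)=G(z-t)$ for all $z\ge y$, contrary to (2.4). This proves uniqueness.

Finally, (2.3) holds for the solutions themselves, uniformly on compact sets of supercritical multipliers. By uniqueness, $G$ depends continuously on $\lambda$. The variable $A+A'$ has no atoms and is unbounded above, so $Q$ is continuous and positive. ■

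## 3. THE EQUATION NEAR THE THRESHOLD

In this section we assume that $\lambda=0$ is subcritical. Let $\lambda_c$ be the supremum of the subcritical multipliers, which is finite by Jensen's inequality. Put $\rho_c=p+\lambda_cw$. Rewards bounded by $1/e$ are subcritical, so $\rho_c$ is not almost surely zero.

By continuity, the minimum of $Ee^{\theta\rho_c}/\theta$ equals 1. The strictly convex function $Ee^{\theta\rho_c}-\theta$ thus has a double zero $\theta_c>0$. Define

$$\beta=\pi\left(\frac{\theta_c\,E[\rho_c^2e^{\theta_c\rho_c}]}{2E[we^{\theta_c\rho_c}]}\right)^{1/2}. \tag{3.1}$$

For unit prizes and zero penalties, $\lambda_c=1/e$, $\theta_c=e$ and $\beta=\pi/\sqrt{2e}$.

We take $\lambda=\lambda_c+\eta$ with $\eta>0$ small. The constants $B,\tau$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the law of $(w,p)$.

**Theorem 3.1.** As $\eta\downarrow0$,

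$$Q(\lambda_c+\eta)\asymp P(\rho+A+A'>0)\asymp\eta^{-3/2}e^{-\beta/\sqrt\eta}.$$

The proof reduces (2.1) to a perturbed harmonic oscillator. By Weierstrass preparation, the zeros of $Ee^{\theta\rho}-\theta$ near $\theta_c$ are those of $(\theta-\alpha)^2+\omega^2$, where $\alpha$ and $\omega^2$ are real analytic in $\eta$, and

$$\alpha=\theta_c+O(\eta),\qquad \omega^2=\frac{2\theta_cE[we^{\theta_c\rho_c}]}{E[\rho_c^2e^{\theta_c\rho_c}]}\,\eta+O(\eta^2).$$

Thus $\theta=\alpha+i\omega$, with $\omega>0$, satisfies $Ee^{\theta\rho}=\theta$, and

$$\omega\asymp\sqrt\eta,\qquad \pi\alpha/\omega=\beta/\sqrt\eta+O(\sqrt\eta). \tag{3.2}$$

Put $\theta_1=\theta_c+1$ and $b_0=3+\theta_1B$. Define $R$ by $G(-R)=b_0$; it is positive by Lemma 2.1(a). Set

$$d(y)=e^{\alpha(y+R)}\big(EG(y-\rho)+G'(y)\big),$$

$$J(y)=e^{\alpha(y+R)}\Big(G(y)-E\int_0^\rho e^{\theta u}G(y-\rho+u)\,du\Big),\qquad W=-\frac{\operatorname{Im}J}{\omega}.$$

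By (2.2), $d\ge0$. We can also write

$$e^{i\omega y-\alpha R}J(y)=e^{\theta y}G(y)-E\int_{y-\rho}^ye^{\theta(s+\rho)}G(s)\,ds.$$

Differentiating and using $Ee^{\theta\rho}=\theta$ gives $J'+i\omega J=d$. Hence $W'=\operatorname{Re}J$, and

$$W''+\omega^2W=d,\qquad W'(\pm\infty)=0. \tag{3.3}$$

The limits follow from Lemma 2.1(c) and the linear growth of $G$ at $-\infty$. Moreover, $\sin(\omega u)/\omega\asymp u$ on $[0,B]$, so for all $y$,

$$e^{\alpha(y+R)}G(y)\lesssim W(y)\lesssim e^{\alpha(y+R)}G(y-B). \tag{3.4}$$

**Lemma 3.2.** There is a constant $c>0$ such that, for small $\eta$:

(a) On $[-R,R]$, the ratio $U=d/W$ satisfies $0\le U(y)\lesssim e^{-c(R-|y|)}$.

(b) $G(y)\lesssim G(R)e^{-\theta_1(y-R)}$ for $y\ge R-B$.

(c) $W'(-R)\asymp W(-R)\asymp1$, and $-W'(R)\asymp W(R)$.

*Proof.* (a) Lemma 2.1(b) gives

$$G(y-B)\asymp G(y)\asymp-G'(y),\qquad |y|\le R. \tag{3.5}$$

Consequently $G(y)\le b_0e^{-c(y+R)}$ on this interval. By (2.2), $a-\Psi(a,b)\le a(a+b)$. Together with (3.4) and (3.5), this gives $U(y)\lesssim G(y)+G(-y)$, and (a) follows.

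(b) Let $N$ be the supremum of $e^{\theta_1y}G(y)$ over $y\ge R-B$. It is finite by Lemma 2.1(c). For $y\ge R$,

$$G(y)\le e^{-b_0}\int_y^\infty G(z-B)\,dz\le\tfrac12Ne^{-\theta_1y}.$$

The supremum is therefore attained in $[R-B,R]$. Now use (3.5) at $y=R$.

(c) For $y\le-R$, both $d(y)$ and $W(y)$ are $O\big((1+|y+R|)e^{\alpha(y+R)}\big)$. Also $d(y)\ge2e^{\alpha(y+R)}$, since $G(y-\rho)\ge3$ and $|G'|\le1$. Thus, for small $\omega$,

$$W'(-R)=\int_{-\infty}^{-R}(d-\omega^2W)\asymp1.$$

By (3.4), $W(-R)\asymp1$ as well.

At the other end, $W(R)\asymp e^{2\alpha R}G(R)$. For $y\ge R$, part (b) bounds both $d(y)$ and $W(y)$ by $O(W(R)e^{-(y-R)/2})$. For $R\le y\le R+\tau$ we have $G(-y)\ge3$, and hence

$$EG(y-\rho)+G'(y)\ge\tfrac12EG(y-\rho)\ge\tfrac\tau2G(R).$$

It follows that $-W'(R)=\int_R^\infty(d-\omega^2W)\asymp W(R)$. ■

*Proof of Theorem 3.1.* Since $W>0$, we can write

$$\omega W=\Lambda\sin\vartheta,\qquad W'=\Lambda\cos\vartheta,\qquad \Lambda>0,\quad 0<\vartheta<\pi.$$

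On $[-R,R]$, equation (3.3) becomes

$$\vartheta'=\omega-\frac U\omega\sin^2\vartheta,\qquad (\log\Lambda)'=\frac U\omega\sin\vartheta\cos\vartheta. \tag{3.6}$$

Lemma 3.2(c) gives $\vartheta(-R)=O(\omega)$, $\pi-\vartheta(R)=O(\omega)$ and $\Lambda(-R)\asymp1$. Integrating $\vartheta'\le\omega$ from each end, we obtain

$$\sin\vartheta(y)\le\min\{\vartheta(y),\,\pi-\vartheta(y)\}\lesssim\omega(1+R-|y|).$$

Insert this bound and Lemma 3.2(a) into (3.6). Uniformly on $[-R,R]$, the result is

$$\vartheta(y)=\omega(y+R)+O(\omega),\qquad\Lambda(y)\asymp1.$$

In particular,

$$2R=\frac\pi\omega+O(1),\qquad G(y)\asymp e^{-\alpha(y+R)}\frac{\sin\vartheta(y)}\omega,\qquad G(R)\lesssim e^{-2\alpha R}. \tag{3.7}$$

Counting pairs of offers whose sum exceeds $-B$ gives

$$P(\rho+A+A'>0)\le\int_{-\infty}^{\infty}|G'(y)|\,G(-y-B)\,dy.$$

By (3.5) and (3.7), the interval $[-R,R]$ contributes $O(\omega^{-3}e^{-2\alpha R})$. The rest contributes $O(G(R))$, by Lemma 3.2(b) and the bound $|G'(y)|\le\min\{1,G(y-B)\}$.

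For a lower bound, require exactly two offers above $-R/2$, with positive sum. In the directed model, require one from each process. This gives

$$P(A+A'>0)\ge\tfrac12e^{-2b_0}\int_{-R/2}^{R/2}|G'(y)|\,G(-y)\,dy\gtrsim\omega^{-3}e^{-2\alpha R}.$$

Finally, $Q$ lies between $(Ew)P(A+A'>0)$ and $\|w\|_\infty P(\rho+A+A'>0)$. Equations (3.2) and (3.7) complete the proof. ■

## 4. THE RELAXATION

We return to an arbitrary supercritical $\lambda$. Let $\mathcal T$ be the following random tree with root $o$. Each vertex has an independent mark $(w,p)$ and infinitely many children. The costs of the edges to its children form a rate-one Poisson process on $(0,\infty)$. In the directed model there are two independent such processes, one for leaving edges and one for entering edges.

We assign a *message* $Y_{v,e}$ to each incidence of a vertex with an edge. For $e=uv$, the *offer* to $v$ is $A_{v,e}=Y_{u,e}-c_e$. A pattern $S$ at $v$ has value

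$$f_v(S)=\rho_v\mathbf 1_{S\ne\emptyset}+\sum_{e\in S}A_{v,e}.$$

**Lemma 4.1.** Messages can be defined so that, at every incidence,

$$Y_{v,e}+A_{v,e}=\max_{S\ni e}f_v(S)-\max_{S\not\ni e}f_v(S), \tag{4.1}$$

and the following properties hold.

(a) The offers to $o$ form an offer process, or two independent ones in the directed model. They are independent of the mark of $o$.

(b) Under the measure $E\sum_{e=ou}$, the cost $c_e$ has constant density $2\kappa$. Given this cost, $Y_{o,e}$ and $Y_{u,e}$ are independent copies of $Y$.

(c) For every nonnegative measurable function $F$ of the tree, its messages and a distinguished incidence,

$$E\sum_{e=ou}F(o,e)=E\sum_{e=ou}F(u,e). \tag{4.2}$$

*Proof.* After $A_{v,e}$ is cancelled, (4.1) expresses $Y_{v,e}$ in terms of the other offers to $v$ as

$$\rho_v+A-(\rho_v+A+A')^+=\min\{\rho_v+A,\,-A'\}.$$

Here $A$ is the best offer that can be paired with $e$, and $A'$ is the best offer that can replace $e$ in that pair.

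Give the vertices at depth $k$ independent copies of $Y$ as messages to their parents, and compute upward. By (1.6), the resulting laws are consistent as $k$ grows. Kolmogorov's theorem defines all upward messages, and (4.1) then defines the downward ones.

The mean number of points $Y_{u,e}-c_e$ above $y$, in one Poisson family, is $\int_0^\infty P(Y>y+c)\,dc=G(y)$. This proves (a). By the Mecke formula for Poisson processes, the two sides of a distinguished root edge are independent copies of the rooted tree with its upward messages. This description is symmetric in the two ends, which proves (b) and (c). ■

For $e=uv$, put

$$\Delta_e=Y_{u,e}+Y_{v,e}-c_e,\qquad s_{v,e}=\tfrac12(Y_{u,e}-Y_{v,e}),\qquad S_v=\{e\ni v:\Delta_e>0\}.$$

Almost surely no root edge has $\Delta_e=0$. By (4.1), $S_o$ is then the unique pattern maximizing $f_o$. It is nonempty exactly when $\rho+A+A'>0$. Lemma 4.1(b) gives

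$$E\sum_{e\in S_o}\frac{c_e}2=\kappa\int_0^\infty c\,P(Y+Y'>c)\,dc=\frac\kappa2E[((Y+Y')^+)^2].$$

Consequently

$$E[w_o;\,S_o\neq\emptyset]=Q(\lambda),\qquad E\Big[\rho_o\mathbf 1_{S_o\ne\emptyset}-\sum_{e\in S_o}\frac{c_e}2\Big]=\Phi(\lambda). \tag{4.3}$$

The numbers $s_{v,e}=-s_{u,e}$ will serve as dual variables. Define

$$h_v(s)=\max_S\Big\{\rho_v\mathbf 1_{S\neq\emptyset}+\sum_{e\in S}\Big(s_{v,e}-\frac{c_e}2\Big)\Big\},$$

where $S$ ranges over the patterns at $v$.

**Lemma 4.2.** The maximum defining $h_o(s)$ is attained at $S_o$, and $Eh_o(s)=\Phi(\lambda)$.

*Proof.* Since $s_{o,e}-c_e/2=A_{o,e}-\Delta_e/2$, the first assertion says that every pattern $S$ satisfies

$$f_o(S_o)-f_o(S)\ge\tfrac12\sum_{e\in S\triangle S_o}|\Delta_e|. \tag{4.4}$$

By (4.1), the left side is at least $|\Delta_e|$ for each $e\in S\triangle S_o$. This proves (4.4) when the symmetric difference has at most two elements.

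Otherwise $S_o=\{e_1,e_2\}$ and $S=\{e_3,e_4\}$ are disjoint. Label the edges so that $\{e_1,e_4\}$ and $\{e_3,e_2\}$ are patterns. The inequalities (4.4) for these two patterns add up to the inequality for $S$.

By Lemmas 2.1(c) and 4.1(b), $E\sum_{e\in S_o}|s_{o,e}|$ is finite. Antisymmetry and (4.2) give $E\sum_{e\in S_o}s_{o,e}=0$. Now use (4.3). ■

To return to $n$ cities, call an edge *short* if its cost is at most $T$, and *long* otherwise. Let $H_T$ be the graph of short edges. Let $\mathcal T_T$ be the component of $o$ under the short edges of $\mathcal T$, with its costs and marks but without its messages. We need two standard facts.

First, for fixed $r$ and $T$, the balls of radius $r$ about two given cities of $H_T$ converge in total variation to independent copies of the ball about $o$ in $\mathcal T_T$. This follows from breadth-first exploration and the Poisson approximation of the binomial law. By Chebyshev's inequality, every bounded measurable function $F$ of such a ball satisfies

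$$\frac1n\sum_vF(v)\longrightarrow EF(o)\quad\text{in probability.} \tag{4.5}$$

Second, let $z_{o,e}$ be integrable under the finite measure $E\sum_{e\text{ short}}$. Label the root edges in order of cost, and put $\bar z_{o,e}=E[z_{o,e}\mid\mathcal T_T]$. The two ends of a short edge have the same component. By (4.2), this conditional expectation therefore commutes with exchanging the ends. In particular, it preserves symmetry and antisymmetry. The same holds for conditioning on the ball of radius $r$ about the edge.

**Theorem 4.3.** Let $\lambda$ be supercritical and $\varepsilon>0$. Whp, every $x$ satisfying (1.4) has

$$\sum_v\rho_vy_v-\sum_ec_ex_e\le(\Phi(\lambda)+\varepsilon)n.$$

The same bound holds for the profit of every path.

*Proof.* Define $h_v^T$ as $h_v$, but replace the long edges at $v$ by two dummy edges, one of each direction in the directed model. Each dummy contributes $-T/2$. The function $h_v^T$ is convex and 1-Lipschitz, in the $\ell^1$ norm, in the variables of the short edges.

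Let $M=\sup_e(s_{o,e}-c_e/2)^+$. Since $s_{o,e}-c_e/2=(A_{o,e}-Y_{o,e})/2$, the variable $M$ is at most the largest absolute value among the top two offers of each process. It is therefore integrable. Jensen's inequality and Lemma 4.2 give

$$Eh_o^T(\bar s)\le Eh_o^T(s)\le\Phi(\lambda)+E(B+M-T/2)^+.$$

Choose $T$ so that the last term is less than $\varepsilon/2$.

Let $s^r$ be the conditional expectation of $s$ given the ball of radius $r$ about the edge, truncated at $\pm r$. It is antisymmetric, and it converges to $\bar s$ in $L^1$ by martingale convergence. So $Eh_o^T(s^r)<\Phi(\lambda)+\varepsilon/2$ for some $r$.

Evaluate $s^r$ on the finite instance. Set it to zero on long edges and on edges whose ball is not a tree. Antisymmetry and (1.4) give

$$\sum_v\rho_vy_v-\sum_ec_ex_e=\sum_v\Big[\rho_vy_v+\sum_{e\ni v}\Big(s^r_{v,e}-\frac{c_e}2\Big)x_e\Big]\le\sum_vh_v^T(s^r).$$

Now apply (4.5). For a path, the two end cities add at most $2(B+r)$ to the right side. ■

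## 5. THE TOURS

A *plan* assigns to each city $v$ a vector $x_v=(x_{v,e})_{e\ni v}\in P_v$, supported on short edges. The two ends of an edge need not agree. The *profit* and the *mismatch* of a plan are, respectively,

$$\tfrac12\sum_v\sum_{e\ni v}(\rho_v-c_e)x_{v,e}\qquad\text{and}\qquad\sum_{e=uv}|x_{u,e}-x_{v,e}|.$$

Fix a supercritical $\lambda$ and any $\lambda'\ge0$. We use the messages for $\lambda$, but measure profit with the rewards $p+\lambda'w$. Let $B$ bound these rewards too, and put

$$\varphi=\Phi(\lambda)+(\lambda'-\lambda)Q(\lambda).$$

**Lemma 5.1.** For every $\varepsilon>0$ there is a $T$ such that, whp, some plan has profit at least $(\varphi-\varepsilon)n$ and mismatch at most $\varepsilon n$.

*Proof.* On $\mathcal T$, replace $S_o$ by the empty pattern if it contains a long edge. Let $z'$ be the incidence vector of the resulting pattern, and $z$ that of $S_o$. Define $x_o^r$ as the conditional expectation of $z'$ given the ball of radius $r\ge1$ about $o$ in $\mathcal T_T$. Then $x_o^r\in P_o$. By (4.3), its expected contribution to the profit tends to $\varphi$ as $T\to\infty$, uniformly in $r$.

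As $r\to\infty$, we have $x^r\to\bar z'$ in $L^1$. The function $\bar z$ is symmetric in the two ends of an edge, and

$$E\sum_{e\text{ short}}|\bar z_{o,e}-\bar z'_{o,e}|\le P(S_o\text{ contains a long edge}).$$

The right side tends to zero as $T\to\infty$. By (4.2), the expectation of $\sum_{e=ou}(x^r_{o,e}-x^r_{u,e})^+$ is therefore less than $\varepsilon$ if first $T$ and then $r$ is large enough.

Use $x^r$ on the finite instance, setting $x_v=0$ where the ball is not a tree. The last sum is at most 2 at every city, and its total over the cities is the mismatch. Both assertions now follow from (4.5). ■

Let $\nu$ be the maximum number of edge-disjoint cycles in $H_T$, with directions ignored. Whp $H_T$ has $O(n)$ edges, and the expected number of cycles of any fixed length is bounded. Hence $\nu/n\to0$ in probability.

**Lemma 5.2.** Every plan $x$ is the expectation of a random integral plan whose expected mismatch exceeds that of $x$ by at most $\nu$.

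*Proof.* Name the ends of each edge so that $x_{u,e}\ge x_{v,e}$. The mismatch is linear on the polytope of plans satisfying these inequalities. We may therefore assume that $x$ is a vertex of that polytope.

Let $F_v$ be the smallest face of $P_v$ containing $x_v$. The coordinates that vary on $F_v$ are exactly the fractional coordinates of $x_v$; let $k_v$ be their number. By the exchange used in Lemma 4.2, two disjoint pairs are not adjacent on $P_v$. Every edge direction of $P_v$ thus has exactly two nonzero coordinates.

The direction space of $F_v$ has a basis of such vectors, and their supports cover the fractional coordinates. So $\dim F_v\ge k_v/2$, with equality only if these supports are disjoint.

Let $t$ be the number of edges whose two coordinates are equal and fractional. A small perturbation within the faces $F_v$ is feasible in both directions if it preserves these $t$ equalities. Since $x$ is a vertex,

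$$t\ge\sum_v\dim F_v\ge\tfrac12\sum_vk_v\ge t.$$

Equality holds throughout. Thus every fractional coordinate equals the coordinate at the other end of its edge. At each city, the fractional coordinates split into pairs, within which they are equal or sum to one. Each vertex of $F_v$ has one edge in each of the corresponding directions, so $F_v$ is the product of these segments.

Following the pairs decomposes the fractional edges into at most $\nu$ closed trails. Break each trail at one edge. Round the first coordinate to 0 or 1, preserving its expectation, and propagate the value through the equalities and complementations. Every expectation is preserved, and every city receives a pattern. Only the broken edge of each trail can acquire a mismatch. ■

Let $\Pi_n(\lambda')$ be the largest profit of a tour, or zero if that is larger.

**Lemma 5.3.** Let $\varepsilon>0$ be small. Set aside $\lceil\varepsilon^{1/4}n\rceil$ cities as a reserve. Suppose that at most $\varepsilon n$ disjoint paths on the other cities have been chosen, independently of the costs of the edges meeting the reserve. Then $\Pi_n(\lambda')$ is at least their total profit minus a nonnegative loss of expectation $O(\varepsilon^{1/4}n)+o(n)$.

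*Proof.* Cut the paths into at most $2\varepsilon n$ pieces, each with at most $\lceil1/\varepsilon\rceil$ cities. Discard the pieces consisting of one city, and orient the others if they are undirected. If at most $\varepsilon^2n+1$ pieces remain, the original profit is $O(\varepsilon n)$ and we are done.

Otherwise put $k=\lceil\varepsilon^{-1/2}\rceil$, and start with any piece. From the current last city, find the $k$ cheapest edges to unmarked reserve cities, and mark those cities. Then choose the cheapest edge from one of them to the first city of an unused piece. This appends the piece through one reserve city. Continue until at most $\varepsilon^2n$ pieces are unused.

No edge is inspected twice, and more than three quarters of the reserve stays unmarked. With $j$ unused pieces, the first new edge therefore has expected cost at most $2k\varepsilon^{-1/4}$, and the second has expected cost $n/(kj)$. The total expected cost is at most

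$$4k\varepsilon^{3/4}n+\frac nk\Big(1+\log\frac2\varepsilon\Big)=O(\varepsilon^{1/4}n).$$

Close the tour by the same step, with $k=\lceil\sqrt n\rceil$ and with the initial city as the only target. This has expected cost $o(n)$. The discarded and unused pieces contain $O(\varepsilon n)$ cities, each with reward at most $B$. ■

**Theorem 5.4.** For supercritical $\lambda$, any $\lambda'\ge0$ and any $\zeta>0$, whp

$$\Pi_n(\lambda')\ge\big(\Phi(\lambda)+(\lambda'-\lambda)Q(\lambda)-\zeta\big)n.$$

*Proof.* We may assume $\varphi>0$. Apply Lemmas 5.1 and 5.2 with a small parameter $\delta$. Whp, some integral plan satisfies

$$\text{profit}-\delta^{-1/2}\,\text{mismatch}\ge(\varphi-3\sqrt\delta)n\ge0.$$

Its profit is at most $Bn$, so its mismatch is at most $B\sqrt\delta\,n$.

Keep the cities with nonempty patterns and the edges chosen at both ends. They form disjoint cycles and paths, where a path may consist of one city. There are at most $\nu$ cycles, and the number of paths is at most the mismatch. Delete one edge from each cycle. None of these steps lowers the profit. Thus, for every $\varepsilon>0$, whp there are at most $\varepsilon n$ disjoint paths with total profit at least $(\varphi-\varepsilon)n$.

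Apply this conclusion to the cities outside the reserve of Lemma 5.3. The change in the number of cities, and the corresponding rescaling of the costs, loses $O(\varepsilon^{1/4}n)$, since the paths cost at most $Bn$. By Lemma 5.3 and Markov's inequality, the asserted bound fails with probability at most $O(\varepsilon^{1/4}/\zeta)+o(1)$. Since $\varepsilon$ is arbitrary, the theorem follows. ■

## 6. THE QUOTA PROBLEM

We keep the assumptions of Section 1. The results below hold in both the directed and the undirected model.

**Theorem 6.1.** The function $\Phi$ is convex and continuously differentiable on $[0,\infty)$, with $\Phi'=Q$, and $Q(\lambda)\to Ew$ as $\lambda\to\infty$. For fixed $0<q<Ew$, the optimum of (1.1)–(1.3) and the optimum of its relaxation, divided by $n$, both converge in probability to

$$V(q)=Ep+\max_{\lambda\ge0}\{\lambda q-\Phi(\lambda)\}=Z(\lambda_q), \tag{6.1}$$

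where $\lambda_q$ is the least $\lambda\ge0$ with $Q(\lambda)\ge q$.

*Proof.* Theorems 4.3 and 5.4 show that $\Pi_n(\lambda)/n\to\Phi(\lambda)$ in probability for supercritical $\lambda$. They also give

$$\Phi(\lambda')\ge\Phi(\lambda)+(\lambda'-\lambda)Q(\lambda)$$

for supercritical $\lambda,\lambda'$. On this range, $\Phi$ is thus convex with the continuous subgradient $Q$. If there is a subcritical range, Theorem 3.1 and the bound $0\le\Phi\le BP(\rho+A+A'>0)$ show that $Q$ and $\Phi$ tend to zero at its endpoint. This proves convexity and differentiability on $[0,\infty)$.

The nearest-neighbor path through $(1-\varepsilon)n$ cities costs $(\log(1/\varepsilon)+o(1))n$ whp. It misses only $O(\varepsilon n)$ of the total prize. By Theorem 4.3, $\liminf_{\lambda\to\infty}\Phi(\lambda)/\lambda\ge Ew$. Since $Q$ is nondecreasing and at most $Ew$, it tends to $Ew$.

It follows that $\lambda_q$ exists, is supercritical, and attains the maximum in (6.1). Either $\lambda_q=0$ or $Q(\lambda_q)=q$, which gives the second equality in (6.1). The function $V$ is finite and convex, hence continuous, on $(0,Ew)$.

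The objective (1.1) equals $\sum_vp_v$, plus $\lambda$ times the prize collected, minus the profit. Theorem 4.3 at $\lambda_q$ therefore bounds the optimum of the relaxation below by $(V(q)-o(1))n$ whp.

For the upper bound, fix a positive supercritical $\lambda$. Take a tour of maximum profit, and let $q_nn$ be its prize. For all nearby $\lambda'$,

$$\Pi_n(\lambda')\ge\Pi_n(\lambda)+(\lambda'-\lambda)q_nn.$$

Since $\Phi$ is differentiable, $q_n\to Q(\lambda)$ in probability. The objective value of this tour, divided by $n$, then tends to $Z(\lambda)$.

Choose $q'$ slightly above $q$, and $\lambda$ slightly above $\lambda_{q'}$. The tour meets the quota whp. By the continuity of $V$ and $Z$, the value $Z(\lambda)$ is as close to $V(q)$ as we wish. ■

**Theorem 6.2.** Suppose $Ee^{\theta p}\le\theta$ for some $\theta>0$. Let $\lambda_c$ and $\beta$ be as in Section 3. As $q\downarrow0$, with $L=\log(1/q)$,

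$$\frac{V(q)-Ep}q=\lambda_c+\frac{\beta^2}{(L+3\log L+O(1))^2}.$$

Equivalently, if the left side is written as $\lambda_c+\eta$, then

$$q\asymp\eta^{-3/2}e^{-\beta/\sqrt\eta}. \tag{6.2}$$

*Proof.* Write $\lambda_q=\lambda_c+s$. Since $Q$ is nondecreasing and positive above $\lambda_c$, we have $s\to0$ as $q\to0$. Theorem 3.1 gives

$$q\asymp s^{-3/2}e^{-\beta/\sqrt s},\qquad \Phi(\lambda_q)=\int_0^sQ(\lambda_c+u)\,du\asymp e^{-\beta/\sqrt s}.$$

By (6.1), $\eta=s-\Phi(\lambda_q)/q=s-O(s^{3/2})$. Hence $\eta^{-1/2}=s^{-1/2}+O(1)$, which proves (6.2). Taking logarithms gives $\beta/\sqrt\eta=L+3\log L+O(1)$. ■

**Corollary 6.3.** For each sufficiently small fixed $\eta>0$, the number of edges in the longest path of mean edge cost at most $1/e+\eta$, divided by $n$, converges in probability to a constant $\delta(\eta)$. As $\eta\downarrow0$,

$$\delta(\eta)\asymp\eta^{-3/2}\exp\Big(-\frac{\pi}{\sqrt{2e\eta}}\Big).$$

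*Proof.* Take $w=1$ and $p=0$. The function

$$V(q)/q=\max_{\lambda\ge0}\{\lambda-\Phi(\lambda)/q\}$$

is continuous on $(0,1)$. It is strictly increasing because $\Phi(\lambda_q)>0$, and it tends to $1/e$ as $q\to0$. For small $\eta$, it therefore equals $1/e+\eta$ at a unique point $\delta=\delta(\eta)$. Equation (6.2) gives the order of $\delta$.

At the multiplier $\lambda_\delta$, a path with $k$ edges and mean cost at most $1/e+\eta$ has profit at least

$$k(\lambda_\delta-1/e-\eta)=k\,\Phi(\lambda_\delta)/\delta.$$

By Theorem 4.3, $k\le(\delta+o(1))n$ whp.

Conversely, let $0<q<\delta$. By Theorem 6.1, whp some tour visits at least $qn$ cities and has mean edge cost below $1/e+\eta$. Deleting its most expensive edge gives the required path. ■
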